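\documentclass[notitlepage]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{makecell}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\SetKwInput{KwInput}{Input}
\SetKwInput{KwReturn}{Return}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\co}{co}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hpi}{\widehat{\pi}}

\title{A Duality-Free Analysis of Offline Constrained\\ Reinforcement Learning under Partial Data Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the theorem of Ko, Tewari and Hong that the primal-dual algorithm PDOCRL learns a near-optimal, near-feasible policy for a constrained Markov decision process from $\widetilde{\mathcal O}(\epsilon^{-2})$ offline samples under partial coverage.
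Their proof bounds a duality gap by the regrets of four players, and then obtains feasibility from strong duality and a bound on an optimal multiplier.
We give a one-page proof for the same algorithm and assumptions that uses no duality theorem, saddle point or optimal multiplier.
One chain of inequalities bounds the reward of the output minus a penalty for its worst violation.
Mixing the output with a strictly feasible policy then bounds the violation itself.
The proof needs only the Bellman equations and Hoeffding's inequality.
We also show that the resulting dependence on the Slater margin and the horizon is tight for this algorithm, which corrects an explicit factor in the original analysis.
\end{abstract}

\section{Introduction}

In offline constrained reinforcement learning, a learner receives logged transitions from a constrained Markov decision process (CMDP)~\cite{altman} and must find a policy with high reward whose auxiliary returns meet given thresholds.
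Under partial coverage, the data are only assumed to cover an optimal policy.
Ko, Tewari and Hong~\cite{kth} introduced an oracle-efficient algorithm for this setting, PDOCRL, which allows general function approximation and does not know the data distribution.
Their main theorem says that $\widetilde{\mathcal O}(\epsilon^{-2})$ samples make its output $\epsilon$-optimal and $\epsilon$-feasible.

The delicate half of this theorem is feasibility.
The algorithm charges a finite price for violating a constraint, so one must exclude the possibility that a violation earns more than it costs.
The proof in~\cite{kth} does so through the dual of the occupancy-measure linear program.
It first bounds a duality gap against every multiplier in a simplex by splitting the gap among four players.
It then takes a saddle point of the unrestricted Lagrangian, bounds the multiplier of that saddle point, and compares the output with it.
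Neither the algorithm nor the theorem mentions this saddle point, so we ask:
\begin{quote}
\textit{Can the guarantee of PDOCRL be obtained directly from the Bellman equations, without passing through the dual problem?}
\end{quote}

We show that it can.
Let $\rho_0$ denote normalized reward, $v$ the largest constraint violation, $\varphi$ the Slater margin, and $\xi$ the total estimation and optimization error.
For the output $\hpi$ and an optimal policy $\pi^\ast$, we prove
\begin{equation}\label{eq:sandwich}
\Bigl(1+\frac1\varphi\Bigr)v(\hpi)-\xi
\;\le\;\rho_0(\hpi)-\rho_0(\pi^\ast)
\;\le\;\frac1\varphi\,v(\hpi).
\end{equation}
The left inequality gives near-optimality, and comparing the two ends gives $v(\hpi)\le\xi$.
For the left inequality, we test the algorithm against a single multiplier, placed on the most violated constraint.
For the right one, we mix $\hpi$ with just enough of the Slater policy to make it feasible.
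Table~\ref{table:comparison} lists what this removes from the proof in~\cite{kth}, which is the only earlier proof we know.
The complete argument is Appendix~\ref{app:main}.

\begin{table}[t]
\caption{Ingredients of the two proofs of the PDOCRL guarantee}
\label{table:comparison}
\centering
\begin{tabular}{cccccc}
\toprule
Proof & \makecell{Strong\\duality} & \makecell{Bound on optimal\\multiplier} & \makecell{Regret\\terms} & \makecell{Multipliers\\tested} & \makecell{Convex combinations\\of critics}\\
\midrule
Ko et al.~\cite{kth} & Yes & Yes & Four & A simplex & Yes\\
\textbf{This paper} & No & No & Two & One & No\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Primal-dual offline RL}
The algorithm, the assumptions and the theorem are due to~\cite{kth}, and we keep their concentration argument.
Their regret decomposition, which compares each critic with the value function of the current policy, descends from Neu and Okolo~\cite{neu}, Gabbianelli et al.~\cite{gabbianelli}, and Hong and Tewari~\cite{hongtewari}.
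Our chain of inequalities condenses that decomposition.
It follows the pattern of Freund and Schapire~\cite{freund} for a no-regret player facing a best response.

\paragraph{Density-ratio bounds on policy value}
Jiang and Huang~\cite{jianghuang} observed that minimizing the density-ratio Lagrangian over a realizable critic class gives a lower bound on the value of a policy, whatever the weights are.
The first half of our chain applies their observation to a penalized reward.

\paragraph{Constraint violation and exact penalties}
CMDP analyses usually turn a penalized bound into a violation bound by means of an optimal multiplier~\cite{ding,hongtewari,kth}.
Testing with a multiplier that is either zero or maximal is also standard in that literature.
Exact penalties go back to Eremin and Zangwill~\cite{zangwill,burke}, and moving toward a Slater point is a classical way to restore feasibility~\cite{robinson}.
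For CMDPs, Wei et al.~\cite[Lemma~1]{wei} and Bai et al.~\cite{bai} mix an \emph{optimal} policy with the Slater policy to bound the cost of tightening a constraint.
We apply the same device to the \emph{output} policy.
Our contribution is to show that these known elementary steps suffice for the whole theorem, and that the factor they produce is tight.

\section{Preliminaries}

\paragraph{Notations}
For $\mu,Q:\mathcal S\times\mathcal A\to\mathbb R$ and a stationary policy $\pi$, let $\langle\mu,Q\rangle=\sum_{s,a}\mu(s,a)Q(s,a)$, $\mu(s)=\sum_a\mu(s,a)$ and $Q(s,\pi)=\sum_a\pi(a\mid s)Q(s,a)$.
The convex hull of a set $\cW$ is $\co(\cW)$.
The simplex $B\Delta^I\subseteq\mathbb R^I$ is the convex hull of $0,Be_1,\dots,Be_I$.

\subsection{Constrained reinforcement learning}

Consider a CMDP with finite state and action spaces $\mathcal S,\mathcal A$, transition kernel $P$, discount factor $\gamma\in(0,1)$, start state $s_0$, and known rewards $r_0,\dots,r_I:\mathcal S\times\mathcal A\to[0,1]$.
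A policy $\pi$, stationary or not, has occupancy measure and normalized returns
\[
\mu^\pi(s,a)\coloneqq(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s,a_t=a),
\qquad
\rho_i(\pi)\coloneqq\langle\mu^\pi,r_i\rangle\in[0,1].
\]
Our $\rho_i$ is written $(1-\gamma)J_i$ in~\cite{kth}.
A \emph{mixture} draws one of several policies at time zero and follows it forever, so its returns are the corresponding averages.
Given thresholds $\tau_1,\dots,\tau_I$, the \emph{violation} of $\pi$ is
\[
v(\pi)\coloneqq\max\{0,\ \tau_1-\rho_1(\pi),\ \dots,\ \tau_I-\rho_I(\pi)\},
\]
and $\pi$ is feasible if $v(\pi)=0$.
We let $\pi^\ast$ maximize $\rho_0$ over feasible stationary policies, and write $\mu^\ast=\mu^{\pi^\ast}$.

\paragraph{Bellman equations}
For stationary $\pi$, let $Q_i^\pi$ be the discounted action-value function of $r_i$, and let $(P_\pi Q)(s,a)=\sum_{s'}P(s'\mid s,a)Q(s',\pi)$.
Then
\begin{equation}\label{eq:bellman}
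Q_i^\pi=r_i+\gamma P_\pi Q_i^\pi,
\qquad
\rho_i(\pi)=(1-\gamma)Q_i^\pi(s_0,\pi).
\end{equation}
Every occupancy measure $\mu$ obeys the flow equation $\mu(s')=(1-\gamma)\mathbb I\{s'=s_0\}+\gamma\sum_{s,a}\mu(s,a)P(s'\mid s,a)$.
Multiplying by $Q(s',\pi)$ and summing over $s'$ gives, for every $Q$ and every stationary $\pi$,
\begin{equation}\label{eq:flow}
(1-\gamma)Q(s_0,\pi)+\gamma\langle\mu,P_\pi Q\rangle=\sum_s\mu(s)Q(s,\pi).
\end{equation}

\subsection{Offline dataset and Lagrangian}

The data are $n$ i.i.d.\ triples $(s_j,a_j,s_j')$, with $(s_j,a_j)\sim\mu_D$ and $s_j'\sim P(\cdot\mid s_j,a_j)$.
Both $\mu_D$ and $P$ are unknown.
Write $r_\lambda=r_0+\sum_{i=1}^I\lambda_ir_i$ and $Q_\lambda^\pi=Q_0^\pi+\sum_{i=1}^I\lambda_iQ_i^\pi$.
PDOCRL works with the empirical Lagrangian
\[
\hL(w,\pi;Q,\lambda)\coloneqq(1-\gamma)Q(s_0,\pi)+\frac1n\sum_{j=1}^nw(s_j,a_j)\bigl(r_\lambda(s_j,a_j)+\gamma Q(s_j',\pi)-Q(s_j,a_j)\bigr)-\sum_{i=1}^I\lambda_i\tau_i,
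\]
whose expectation at fixed arguments is
\[
L(w,\pi;Q,\lambda)\coloneqq(1-\gamma)Q(s_0,\pi)+\langle w\mu_D,\ r_\lambda+\gamma P_\pi Q-Q\rangle-\sum_{i=1}^I\lambda_i\tau_i.
\]

\section{Main results for offline constrained RL}

We introduce the assumptions of~\cite{kth} together with the two lemmas we need, and then state the guarantee.
All three are proved in Appendix~\ref{app:main}.

\subsection{Slater's condition without duality}

\begin{assumption}[Slater's condition]\label{as:slater}
For some $\varphi>0$, some policy $\pi^\circ$ has $\rho_i(\pi^\circ)\ge\tau_i+\varphi$ for $i=1,\dots,I$.
\end{assumption}

The policy $\pi^\circ$ appears only in the analysis and need not be covered by the data.
Its existence limits the reward that can be gained by violating the constraints.

\begin{lemma}\label{lem:mix}
Under Assumption~\ref{as:slater}, every policy $\pi$, including mixtures, satisfies $\rho_0(\pi)\le\rho_0(\pi^\ast)+v(\pi)/\varphi$.
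\end{lemma}

This is the right half of~\eqref{eq:sandwich}.
From now on we set $B\coloneqq1+1/\varphi$.

\subsection{Function classes and Lagrangian estimation}

The learner has a finite class $\cW$ of nonnegative weight functions, a finite class $\cQ$ of critics, and a finite class $\Pi$ of stationary policies that contains $\pi^\ast$.

\begin{assumption}[Value realizability]\label{as:q}
For each $\pi\in\Pi$, the class $\cQ$ contains $Q_0^\pi$ and $Q_0^\pi+BQ_i^\pi$ for $i=1,\dots,I$.
\end{assumption}

\begin{assumption}[Density-ratio realizability]\label{as:w}
Some $w^\ast\in\cW$ satisfies $w^\ast\mu_D=\mu^\ast$.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bounded}
Every $w\in\cW$ has $\|w\|_\infty\le C^\ast$, and every $Q\in\cQ$ has $\|Q\|_\infty\le M$.
\end{assumption}

In~\cite{kth}, $M$ is fixed to $(2+1/\varphi)/(1-\gamma)$, and Assumption~\ref{as:q} is also imposed for $i=0$, which we do not need.
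For $\delta\in(0,1)$, define
\[
G\coloneqq1+B+2M,
\qquad
\varepsilon_n\coloneqq C^\ast G\sqrt{\frac{2\log\bigl(2(I+1)|\cW||\Pi||\cQ|/\delta\bigr)}{n}}.
\]

\begin{lemma}\label{lem:conc}
Under Assumption~\ref{as:bounded}, with probability at least $1-\delta$, we have $|\hL-L|\le\varepsilon_n$ everywhere on $\co(\cW)\times\Pi\times\cQ\times B\Delta^I$.
\end{lemma}

\subsection{Guarantee for the primal-dual algorithm}

\begin{algorithm}[t]
\caption{PDOCRL~\cite{kth}}\label{alg:pdocrl}
\KwInput{Dataset, classes $\cW,\Pi,\cQ$, no-regret oracles for $w$ and $\pi$, bound $B$, number of rounds $T$.}
\For{$t=1,\dots,T$}{
Get $w_t\in\co(\cW)$ from the $w$-oracle, given the affine payoffs $\hL(\cdot,\pi_k;Q_k,\lambda_k)$ for $k<t$\;
Get $\pi_t\in\Pi$ from the $\pi$-oracle, given $Q_1,\dots,Q_{t-1}$\;
Choose $\lambda_t\in\argmin_{\lambda\in B\Delta^I}\hL(w_t,\pi_t;Q_{t-1},\lambda)$, using any critic if $t=1$\;
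Choose $Q_t\in\argmin_{Q\in\cQ}\hL(w_t,\pi_t;Q,\lambda_t)$\;
}
\KwReturn{The uniform mixture $\hpi$ of $\pi_1,\dots,\pi_T$.}
\end{algorithm}

Algorithm~\ref{alg:pdocrl} restates PDOCRL.
Allowing $w_t\in\co(\cW)$ covers both an oracle that plays in $\cW$ and the projected gradient ascent used in~\cite{kth}.
The oracles enter the analysis only through their average regrets against $w^\ast$ and $\pi^\ast$:
\begin{align*}
R_w&\coloneqq\frac1T\sum_{t=1}^T\bigl(\hL(w^\ast,\pi_t;Q_t,\lambda_t)-\hL(w_t,\pi_t;Q_t,\lambda_t)\bigr),\\
R_\pi&\coloneqq\frac1T\sum_{t=1}^T\sum_s\mu^\ast(s)\bigl(Q_t(s,\pi^\ast)-Q_t(s,\pi_t)\bigr).
\end{align*}
By the definition of a no-regret oracle, each is bounded above by a quantity that vanishes as $T\to\infty$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:slater}--\ref{as:bounded} hold.
With probability at least $1-\delta$, for every $T\ge1$, the output of Algorithm~\ref{alg:pdocrl} satisfies
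\[
\rho_0(\hpi)\ge\rho_0(\pi^\ast)-\xi,
\qquad
\rho_i(\hpi)\ge\tau_i-\xi\quad(i=1,\dots,I),
\]
where $\xi\coloneqq2\varepsilon_n+R_w+R_\pi$.
In particular, $\xi\le4\varepsilon_n$ once $T$ is large enough that $R_w,R_\pi\le\varepsilon_n$.
\end{theorem}

With $M=(2+1/\varphi)/(1-\gamma)$, this is the main theorem of~\cite{kth} (Theorem~7 there).
That statement suppresses $\varphi$ and $\gamma$, and writes the error as $\widetilde{\mathcal O}\bigl(C^\ast\sqrt{\log(I|\cW||\Pi||\cQ|/\delta)/n}\bigr)$.

\subsection{Dependence on the margin and the horizon}

The appendix version of the theorem \cite[Theorem~17]{kth} displays the suppressed factor as the sum $\frac1\varphi+\frac1{1-\gamma}$.
Theorem~\ref{thm:main} gives this factor whenever $M=\mathcal O(\frac1\varphi+\frac1{1-\gamma})$.
This includes $M=\frac1{1-\gamma}$, the case for which the concentration lemma behind that version \cite[Lemma~16]{kth} is proved.
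However, the boundedness assumption of~\cite{kth} permits $M=(2+1/\varphi)/(1-\gamma)$, and then our factor has order $M$, which is a product rather than a sum.
The next proposition shows that no proof can avoid this.
It is proved in Appendix~\ref{app:lower} and is not used for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:lower}
Let $\gamma\in[\frac12,1)$, $\varphi\in(0,1]$, $M=(2+1/\varphi)/(1-\gamma)$ and $n\ge M^2$.
There are an instance and oracles for Algorithm~\ref{alg:pdocrl} with the following properties.
\begin{enumerate}
\item[(i)] Assumptions~\ref{as:slater}--\ref{as:bounded} hold, including Assumption~\ref{as:q} for $i=0$, with $I=C^\ast=1$, $|\cW|=|\Pi|=2$ and $|\cQ|=4$.
\item[(ii)] The $\pi$-oracle is no-regret, and the $w$-oracle is projected gradient ascent with any step size.
\item[(iii)] With probability at least $3/64$, we have $\rho_0(\pi^\ast)-\rho_0(\hpi)\ge M/(8\sqrt n)$ for every $T$.
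\end{enumerate}
\end{proposition}

Take $\varphi=1-\gamma$ and $\delta=1/25$.
The additive factor would promise an error of order $(1-\gamma)^{-1}n^{-1/2}$, whereas the error is at least $\frac18(1-\gamma)^{-2}n^{-1/2}$ with probability greater than $\delta$.
Letting $\gamma\to1$ shows that the sum must be replaced by the product.

The appendix version also specifies how large $T$ should be for projected gradient ascent.
Appendix~\ref{app:pga} derives this condition, restoring a square that is dropped in~\cite{kth}.

\subsection{Adaptation to offline unconstrained RL}

The proof of the left half of~\eqref{eq:sandwich} uses neither Slater's condition nor the optimality of $\pi^\ast$.
It therefore holds with $\pi^\ast$ replaced by any feasible $\pi_c\in\Pi$ whose density ratio lies in $\cW$, with the regrets measured against $\pi_c$.
Hence $\rho_0(\hpi)\ge\rho_0(\pi_c)-\xi$.
Taking $I=0$, $B=0$ and $M=1/(1-\gamma)$ recovers the unconstrained guarantee \cite[Theorem~8]{kth} with no separate analysis.

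\section{Conclusion}

We derived the guarantee of PDOCRL from two facts.
Up to an error $\xi$, the output earns at least $1+1/\varphi$ extra reward per unit of violation, and no policy can earn more than $1/\varphi$.
Neither fact needs duality.
Value realizability is used in a single inequality of the proof, and only for the iterates $\pi_t$.
That inequality is the one to replace in any attempt to weaken the all-policy assumption, a question raised in~\cite{kth}.

\begin{thebibliography}{99}

\bibitem{altman}
E.~Altman.
\emph{Constrained Markov Decision Processes}.
Chapman and Hall/CRC, 1999.

\bibitem{bai}
Q.~Bai, A.~S.~Bedi and V.~Aggarwal.
Achieving zero constraint violation for constrained reinforcement learning via conservative natural policy gradient primal-dual algorithm.
arXiv:2206.05850, 2022.

\bibitem{burke}
J.~V.~Burke.
An exact penalization viewpoint of constrained optimization.
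\emph{SIAM Journal on Control and Optimization} 29(4):968--998, 1991.

\bibitem{ding}
D.~Ding, K.~Zhang, J.~Duan, T.~Ba\c{s}ar and M.~R.~Jovanovi\'c.
Convergence and sample complexity of natural policy gradient primal-dual methods for constrained MDPs.
arXiv:2206.02346, 2022.

\bibitem{freund}
Y.~Freund and R.~E.~Schapire.
Adaptive game playing using multiplicative weights.
\emph{Games and Economic Behavior} 29:79--103, 1999.

\bibitem{gabbianelli}
G.~Gabbianelli, G.~Neu, N.~Okolo and M.~Papini.
Offline primal-dual reinforcement learning for linear MDPs.
arXiv:2305.12944, 2023.

\bibitem{hongtewari}
K.~Hong and A.~Tewari.
A primal-dual algorithm for offline constrained reinforcement learning with linear MDPs.
arXiv:2402.04493, 2024.

\bibitem{jianghuang}
N.~Jiang and J.~Huang.
Minimax value interval for off-policy evaluation and policy optimization.
\emph{NeurIPS}, 2020. arXiv:2002.02081.

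\bibitem{kth}
S.~Ko, A.~Tewari and K.~Hong.
Offline constrained reinforcement learning under partial data coverage.
arXiv:2505.17506, 2025.

\bibitem{neu}
G.~Neu and N.~Okolo.
Efficient global planning in large MDPs via stochastic primal-dual optimization.
arXiv:2210.12057, 2022.

\bibitem{robinson}
S.~M.~Robinson.
An application of error bounds for convex programming in a linear space.
\emph{SIAM Journal on Control} 13(2):271--273, 1975.

\bibitem{wei}
H.~Wei, X.~Liu and L.~Ying.
A provably-efficient model-free algorithm for constrained Markov decision processes.
arXiv:2106.01577, 2021.

\bibitem{zangwill}
W.~I.~Zangwill.
Non-linear programming via penalty functions.
\emph{Management Science} 13(5):344--358, 1967.

\bibitem{zinkevich}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
\emph{ICML}, 2003.

\end{thebibliography}

\newpage
\appendix

\section{Analysis of the primal-dual algorithm}\label{app:main}

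\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $v=v(\pi)$, and consider the mixture of $\pi$ and $\pi^\circ$ with occupancy measure $\mu=(\varphi\mu^\pi+v\mu^{\pi^\circ})/(\varphi+v)$.
For $i=1,\dots,I$,
\[
\langle\mu,r_i\rangle\ge\frac{\varphi(\tau_i-v)+v(\tau_i+\varphi)}{\varphi+v}=\tau_i.
\]
A stationary policy $\sigma$ with $\mu(s,a)=\mu(s)\sigma(a\mid s)$ has the same returns as this mixture, since \eqref{eq:flow} and~\eqref{eq:bellman} give $\rho_i(\sigma)=\langle\mu,Q_i^\sigma-\gamma P_\sigma Q_i^\sigma\rangle=\langle\mu,r_i\rangle$ for $i=0,\dots,I$.
So $\sigma$ is feasible, and $\rho_0(\pi^\ast)\ge\langle\mu,r_0\rangle\ge\frac{\varphi}{\varphi+v}\rho_0(\pi)$.
Multiply by $1+v/\varphi$ and use $\rho_0(\pi^\ast)\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
At a fixed point of $\cW\times\Pi\times\cQ\times\{0,Be_1,\dots,Be_I\}$, the difference $\hL-L$ is the deviation from its mean of an average of $n$ i.i.d.\ variables in $[-C^\ast G,C^\ast G]$.
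By Hoeffding's inequality, $|\hL-L|>\varepsilon_n$ has probability at most
\[
2\exp\Bigl(-\frac{n\varepsilon_n^2}{2(C^\ast G)^2}\Bigr)=\frac{\delta}{(I+1)|\cW||\Pi||\cQ|}.
\]
Take a union bound.
The bound extends to the convex hulls because $\hL-L$ is affine in each of $w$ and $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:conc}, and let $v=v(\hpi)$.
Put $\lambda=0$ if $v=0$, and otherwise put $\lambda=Be_k$ for an index $k$ with $\tau_k-\rho_k(\hpi)=v$.
In both cases $Q_\lambda^{\pi_t}\in\cQ$ by Assumption~\ref{as:q}.
No term of $\hL$ involves both the critic and the multiplier, so $(Q_t,\lambda_t)$ minimizes $\hL(w_t,\pi_t;\cdot,\cdot)$ jointly over $\cQ\times B\Delta^I$.
Therefore
\begin{align*}
\rho_0(\hpi)-Bv
&=\frac1T\sum_{t=1}^T\Bigl(\rho_0(\pi_t)+\sum_{i=1}^I\lambda_i\bigl(\rho_i(\pi_t)-\tau_i\bigr)\Bigr)
&&\text{(choice of $\lambda$)}\\
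&=\frac1T\sum_{t=1}^TL(w_t,\pi_t;Q_\lambda^{\pi_t},\lambda)
&&\text{(Bellman equation~\eqref{eq:bellman})}\\
&\ge\frac1T\sum_{t=1}^T\hL(w_t,\pi_t;Q_t,\lambda_t)-\varepsilon_n
&&\text{(Lemma~\ref{lem:conc}, then minimality)}\\
&\ge\frac1T\sum_{t=1}^TL(w^\ast,\pi_t;Q_t,\lambda_t)-R_w-2\varepsilon_n
&&\text{(definition of $R_w$, then Lemma~\ref{lem:conc})}\\
&\ge\rho_0(\pi^\ast)-R_\pi-R_w-2\varepsilon_n.
\end{align*}
For the last step, $w^\ast\mu_D=\mu^\ast$ and the flow equation~\eqref{eq:flow} give
\[
L(w^\ast,\pi_t;Q_t,\lambda_t)=\rho_0(\pi^\ast)+\sum_{i=1}^I\lambda_{t,i}\bigl(\rho_i(\pi^\ast)-\tau_i\bigr)-\sum_s\mu^\ast(s)\bigl(Q_t(s,\pi^\ast)-Q_t(s,\pi_t)\bigr),
\]
where the first sum is nonnegative because $\pi^\ast$ is feasible, and the second averages to $R_\pi$.

Together with Lemma~\ref{lem:mix}, this shows $Bv-\xi\le\rho_0(\hpi)-\rho_0(\pi^\ast)\le v/\varphi$.
Since $v\ge0$, we get $\rho_0(\hpi)\ge\rho_0(\pi^\ast)-\xi$.
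Since $B-1/\varphi=1$, we get $v\le\xi$.
\end{proof}

\section{Number of rounds for projected gradient ascent}\label{app:pga}

Theorem~\ref{thm:main} holds for any oracles.
For completeness, we recall Zinkevich's bound~\cite{zinkevich} for the particular $w$-oracle used in~\cite{kth}.
Identify $w\in\co(\cW)$ with the vector $(w(s_j,a_j))_{j=1}^n\in[0,C^\ast]^n$, and use the inner product $\langle u,u'\rangle_n=\frac1n\sum_ju_ju_j'$.
The gradient $g_t$ of $\hL(\cdot,\pi_t;Q_t,\lambda_t)$ has entries $r_{\lambda_t}(s_j,a_j)+\gamma Q_t(s_j',\pi_t)-Q_t(s_j,a_j)$, so $\|g_t\|_n\le G$.
Let $w_{t+1}$ be the projection of $w_t+\eta g_t$ onto $\co(\cW)$.
Projection does not increase the distance to $w^\ast$, and hence
\[
2\eta\langle w^\ast-w_t,g_t\rangle_n\le\|w_t-w^\ast\|_n^2-\|w_{t+1}-w^\ast\|_n^2+\eta^2G^2.
\]
Summing over $t$ gives
\[
R_w\le\frac{(C^\ast)^2}{2\eta T}+\frac{\eta G^2}{2}.
\]
With the step size $\eta=1/\sqrt T$ of~\cite[Theorem~17]{kth}, we have $R_w\le\varepsilon_n$ as soon as $((C^\ast)^2+G^2)/(2\sqrt T)\le\varepsilon_n$.
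The condition printed there has the gradient bound unsquared, although the regret lemma it relies on has the square; we claim only the squared form.
With $\eta=C^\ast/(G\sqrt T)$, we get $R_w\le C^\ast G/\sqrt T$, which is at most $\varepsilon_n$ for all $T\ge n$.

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

The construction adds to $\cQ$ one large critic whose sampling noise hides the advantage of the optimal policy.

\paragraph{Instance}
Let $\kappa=M/(4\sqrt n)\le1/4$, $\mathcal S=\{s_0,x,y,z\}$ and $\mathcal A=\{0,1\}$.
The state $z$ is absorbing, and action $0$ at $s_0$ leads to $z$.
From every other state-action pair, the next state is uniform on $\{x,y\}$.
Let $r_0=\kappa$ at $x$ and $y$, and $r_0=0$ elsewhere.
Let $r_1\equiv\varphi$ and $\tau_1=0$, so that every policy is feasible with margin $\varphi$.

Let $\Pi=\{\pi',\pi^\ast\}$, where $\pi'$ always plays $0$ and $\pi^\ast$ always plays $1$.
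Then $\pi^\ast$ is optimal, $\rho_0(\pi^\ast)=\gamma\kappa$ and $\rho_0(\pi')=0$.
Take $\mu_D=\mu^\ast$, and let $\cW$ consist of the constant functions $0$ and $1$.

Actions matter only at $s_0$, which is never revisited, so $Q_0^\pi$ and $Q_1^\pi$ do not depend on $\pi$.
With $f(s)=\mathbb I\{s=x\}-\mathbb I\{s=y\}$, define
\[
\widetilde Q(s,a)=Mf(s)-\kappa\,\mathbb I\{s=s_0\},
\qquad
\cQ=\bigl\{Q_0^\pi,\ (1+B)Q_0^\pi,\ Q_0^\pi+BQ_1^\pi,\ \widetilde Q\bigr\}.
\]
All four critics are bounded by $M$, which proves (i).

\paragraph{Oracles}
The $w$-oracle is projected gradient ascent from $w_1=0$, and ties for $\lambda_t$ are broken toward $0$.
The $\pi$-oracle plays $\pi'$ until it has seen a critic with $Q(s_0,1)>Q(s_0,0)$, and plays $\pi^\ast$ afterwards.
Every $Q\in\cQ$ has $Q(s_0,1)\ge Q(s_0,0)$ and ignores the action at all other states.
So on any sequence of critics, this oracle has positive regret in at most one round, which proves (ii).

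\paragraph{A bad event}
Let $X=\sum_jf(s_j')$ and $Y=\sum_jf(s_j)$.
Then $X$ is a sum of $n$ independent uniform signs, and $Y$ is symmetric and independent of $X$.
Since $\mathbb EX^2=n$ and $\mathbb EX^4\le3n^2$, the Paley--Zygmund inequality gives
\[
\mathbb P\bigl(X^2\ge n/4\bigr)\ge\Bigl(\frac34\Bigr)^2\frac{(\mathbb EX^2)^2}{\mathbb EX^4}\ge\frac3{16}.
\]
By symmetry and independence, the event $\mathcal E=\{X\le-\sqrt n/2,\ Y\ge0\}$ has probability at least $3/64$.
The data have $s_j\in\{s_0,x,y\}$ and $s_j'\in\{x,y\}$.
Hence, for a constant weight $u\in[0,1]$ and any $\pi$,
\[
\hL(u,\pi;\widetilde Q,0)=-(1-\gamma)\kappa+u\Bigl(\kappa+\frac Mn(\gamma X-Y)\Bigr).
\]
On $\mathcal E$, the coefficient of $u$ is at most $\kappa-M/(4\sqrt n)=0$.

\paragraph{The run on $\mathcal E$}
Suppose $w_t=0$.
Then $\hL(w_t,\pi_t;Q,\lambda)=(1-\gamma)Q(s_0,\pi_t)$, which does not depend on $\lambda$ and is negative only for $Q=\widetilde Q$.
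So $(Q_t,\lambda_t)=(\widetilde Q,0)$.
The resulting payoff is nonincreasing in $u$, so the projected step gives $w_{t+1}=0$.
By induction, $Q_t=\widetilde Q$ in every round.
As $\widetilde Q$ ignores the action, the $\pi$-oracle never leaves $\pi'$.
Thus $\rho_0(\pi^\ast)-\rho_0(\hpi)=\gamma\kappa\ge M/(8\sqrt n)$ for every $T$, which proves (iii).\qed

\end{document}
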